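# Logic-based switching for finite-time stabilization and tracking of unknown triangular systems without fixed control directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logic-based switching is known to stabilize strict-feedback systems with unknown nonlinearities in finite time, provided each control gain is a scalar of constant sign. This paper removes the need for such a sign. The plant is block triangular, $\dot x_i=F_i(t,x_1,\dots,x_{i+1})$, with unknown continuous $F_i$. The only global assumption is that the range of $F_i$ in its last argument lies in no half-space. Suppose that near the origin each $F_i$ has a leading homogeneous part with the same property, of unknown rational degree at least one, and a linearly bounded drift. Then one controller, which knows the block sizes and measures the state exactly, brings every initial state to zero before a prescribed time $T$ with a bounded Lipschitz input. For equal block sizes, a second controller follows the output of any trajectory that has a locally Lipschitz input and along which the plant is locally Lipschitz and nonsingular. Its error vanishes outside a set of times of measure at most $T$. Both are existence results, with no a priori bound on the control effort.

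## I. Introduction

### A. Background and motivations

Finite-time control requires the state to reach its target exactly. In prescribed-time control the designer also chooses the deadline [2]. Both tasks are hardest when neither the nonlinearities nor the effect of the input are known.

Zheng et al. [1] studied the scalar chain
$$\dot x_i=h_i(\bar x_i)x_{i+1}+f_i(\bar x_i),\qquad i=1,\dots,n,\quad x_{n+1}=u,\tag{1}$$
with unknown $C^1$ functions satisfying $h_i\ne0$ and $f_i(0)=0$. Their main theorem gives a switching controller under which all signals are bounded and the state vanishes in finite time. An arXiv version of [1] also contains a prescribed-time variant.

Related results concern tracking. Mao et al. [3] obtain finite-time exact tracking for strict-feedback systems with unknown signs, using monitoring functions and integral sliding modes. Approximation-free asymptotic tracking is treated in [4] for strict-feedback systems and in [5] for normal forms with a definite gain matrix. Higher-order sliding modes reject unmatched perturbations when bounds are available [7]. Funnel control [6] admits non-affine inputs, but it uses output derivatives and a high-gain property that amounts to sign definiteness for a linear input channel.

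In these designs a control direction exists, and at most a sign or a scalar gain per channel has to be found. Model-based theory needs less. Triangular systems with surjective links are controllable and stabilizable although their gains vanish and reverse [8], [9]. Links of odd order at the origin allow local stabilization [10]. This suggests the following question.

*Can a triangular system that has no fixed control directions be driven exactly to its target when its model is unknown?*

There are two difficulties.

1) A barrier controller enlarges its action along one direction as the error grows. Here a larger action may do harm, and the useful values of $x_{i+1}$ change with the state. They must be found online before the solution escapes.

2) The plant may have no continuous stabilizing feedback at all, so tuning the gains of a backstepping law cannot suffice.

### B. Contributions

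- A *switching servo* makes any block follow a Lipschitz command with any prescribed accuracy. It needs only continuity and the half-space condition (Proposition 1).
- Theorem 1 extends the main theorem of [1], with a prescribed deadline, to non-affine, time-varying plants with blocks of arbitrary sizes. A homogeneous leading part at the origin is assumed, but it is unknown and may be degenerate.
- Theorem 2 treats moving references, for equal block sizes and along nonsingular trajectories. The total time with nonzero error is prescribed, and no derivative of the reference is used.

To our knowledge these results are new. Several ingredients are borrowed. Search through a countable family of controllers goes back to Mårtensson [11]. Supervisory functions and nested error bounds appear in [1], [12]. The test in our servo resembles the sufficient-decrease test of direct search [13]. Sampled feedback built by dilation is in the spirit of Grüne [14]. The last phase of the tracking controller is the sliding-mode law of [15]–[17].

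### C. Organization

Section II states the problems. Sections III and IV treat stabilization and tracking. Section V gives examples and Section VI concludes. Three proofs are placed in the Appendices.

*Notation.* We write $\bar x_i=(x_1,\dots,x_i)$, with $\bar x_0$ empty, $x=\bar x_n$ and $N=n+1$. The norm $|\cdot|$ is Euclidean. $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. We set $\lceil s\rfloor^a=|s|^a\operatorname{sign}s$ for $a>0$ and $\lceil s\rfloor^0=\operatorname{Sgn}s$. These maps act componentwise on vectors.

## II. Preliminaries and problem formulation

### A. Problem formulation

The plant is
$$\dot x_i=F_i(t,\bar x_i,x_{i+1}),\quad i=1,\dots,n,\qquad x_N=u,\quad y=x_1,\tag{2}$$
with $x_i\in\mathbb R^{q_i}$. The controller knows $n$ and the $q_i$, and it measures $x$. The designer chooses $T>0$ and $\varepsilon>0$.

**Assumption 1.** Each $F_i$ is continuous. For every $(t,\bar x_i)$ and every nonzero $\pi\in\mathbb R^{q_i}$,
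$$\sup_v\,\langle\pi,F_i(t,\bar x_i,v)\rangle=+\infty.\tag{3}$$

For stabilization we add a condition at the origin.

**Assumption 2.** There are rational numbers $p_i\ge1$ and continuous maps $P_i(t,v)$, all unknown, with the following properties. Each $P_i$ satisfies (3), $P_i(t,\lambda v)=\lambda^{p_i}P_i(t,v)$ for $\lambda>0$, and
$$F_i(t,\bar x_i,v)=P_i(t,v)+o(|v|^{p_i})+O(|\bar x_i|)\tag{4}$$
as $(\bar x_i,v)\to0$, uniformly on bounded time intervals.

For tracking, the controller also measures the current value of a reference $y_d$. Assumption 2 is then replaced by the following one.

**Assumption 3.** All $q_i$ equal $q$. System (2) has an unknown solution $x^*$ on $[0,\infty)$ with $x_1^*=y_d$ and a locally Lipschitz input $x_N^*=u^*$. Near the graph of $\bar x_{i+1}^*$, the map $F_i$ is locally Lipschitz in $\bar x_{i+1}$, locally uniformly in $t$, and $H_i=\partial F_i/\partial x_{i+1}$ exists and is continuous. The matrices $H_i^*(t)=H_i(t,\bar x_{i+1}^*(t))$ are invertible.

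**Remark 1** *(Scope).* System (1) satisfies Assumptions 1 and 2, with $p_i=1$ and $P_i=h_i(0)v$. If $F_i$ is affine in $v$, then (3) says that the gain matrix has full row rank. If $q_i=1$, it says that $F_i(t,\bar x_i,\cdot)$ is onto. In general (3) is weaker than surjectivity.

**Problem 1** *(Stabilization).* Keep all signals bounded and achieve $x(t)=0$ for $t\ge T$.

**Problem 2** *(Tracking).* Make $e=y-y_d$ vanish outside a set of times of measure at most $T$.

We take $u(0)=0$. Closed-loop solutions are concatenations of solutions of the differential equation or inclusion in force between switchings. They need not be unique, and every statement refers to all maximal solutions.

### B. Technical lemmas

These lemmas are used only for tracking. For $X=(\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_N)$ put
$$\|X\|=\max_i\max\{|\xi_i|_\infty,|\zeta_i|_\infty\}^{1/(N+1-i)}.$$

**Lemma 1** ([15]–[17]). *For each integer $m\ge1$ there are positive $\kappa_i,\lambda_i,S$ with the following property. Let $\varphi(\zeta)=\sum_{i=1}^N\kappa_i\lceil\zeta_i\rfloor^{N/(N+1-i)}$ and $\zeta_{N+1}=0$. Every solution of*
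$$\begin{aligned}&\dot\xi_i=\xi_{i+1}\quad(i<N),\qquad \dot\xi_N\in-[1,m]\operatorname{Sgn}\varphi(\zeta),\\&\dot\zeta_i\in\zeta_{i+1}+\lambda_i\lceil\xi_1-\zeta_1\rfloor^{1-i/N}\quad(i\le N),\end{aligned}\tag{5}$$
*with scalar $\xi_i,\zeta_i$ and $\|X(0)\|\le1$, satisfies $X(S)=0$.*

This is the relay polynomial controller of [15] fed by the exact differentiator of [16]. The relay amplitude is normalized by rescaling $\xi$. For the uniform settling time, see [17].

**Lemma 2.** *Relax the first equations of (5) to $|\dot\xi_i-\xi_{i+1}|\le\mu$. There are $\mu>0$ and $R>1$ such that every solution with $\|X(0)\|\le1$ satisfies $\|X\|<R$ on $[0,S]$ and $\|X(S)\|\le1/2$, as far as it is defined.*

*Proof.* See Appendix A. ∎

## III. Finite-time stabilization

### A. Controller design

The controller is assembled from servos, transfers and tables.

*Servo.* The servo $\Sigma_j(r,\delta)$ makes $x_j$ follow a command $r$ with tolerance $\delta\in(0,1]$. It starts at a time $t_1$ at which $r(t_1)=x_j(t_1)$. The servo $\Sigma_N$ is simply $u=r$.

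Let $j\le n$. Enumerate $\mathbb Q^{q_{j+1}}$ as $\mathsf w_0,\mathsf w_1,\dots$, and put $w_l=\mathsf w_a$ when $2^a$ is the largest power of two dividing $l$. Every rational vector then recurs periodically in $(w_l)$. Set
$$s=x_j-r,\qquad \eta_l=2^{-l}\delta/8.$$

The servo works in steps $l=1,2,\dots$. Step $l$ starts at time $t_l$ and runs a fresh copy of $\Sigma_{j+1}(r_l,\eta_l)$, where
$$r_l(t)=x_{j+1}(t_l)+\min\Big\{1,\frac{|s(t)-s(t_l)|}{\eta_l}\Big\}\big(v_l-x_{j+1}(t_l)\big).\tag{6}$$
There are two kinds of step.

- If $|s(t_l)|\le\delta/8$, the step is a *rest*. It uses $v_l=0$ and ends when $|s|=\delta/2$.
- Otherwise it is a *probe*. It uses $v_l=w_l$ and ends when $|s|=\delta/8$ or when the following supervisory function reaches zero:
$$\mathcal S_l(t)=|s(t)|-|s(t_l)|+\frac{|s(t)-s(t_l)|}{l}-3\eta_l.\tag{7}$$

If steps end at several levels at once, the level of smallest index acts and the copies it controls are discarded. Every step has positive length. Between switchings $u$ is a Lipschitz function of $(x,r)$, so local solutions exist. By (6), $u$ does not jump.

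The first step is a rest, and probe $l$ raises $|s|$ by at most $3\eta_l$. Since $\delta/2+3\sum_l\eta_l<\delta$, we have
$$|x_j-r|\le\delta\tag{8}$$
as long as the solution exists. Applying (8) at level $j+1$ gives, during step $l$,
$$|s(t)-s(t_l)|\ge\eta_l\ \Longrightarrow\ |x_{j+1}(t)-v_l|\le\eta_l.\tag{9}$$
It remains to exclude escape and accumulation of switchings.

**Proposition 1.** *Let Assumption 1 hold. Suppose that $\Sigma_j(r,\delta)$ runs on a bounded interval $[t_1,t^\dagger)$, with finitely many switchings on compact subintervals. Suppose that $\bar x_{j-1}$ is bounded and $r$ is Lipschitz there. Then $x$ is bounded, $u$ is Lipschitz, and the total number of switchings is finite. In particular, the solution extends to $t^\dagger$.*

*Proof.* We use downward induction on $j$. The case $j=N$ is clear, so let $j\le n$. By (8), $\bar x_j$ is bounded, and hence $\bar x_{j-1}$ is Lipschitz.

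In any one step $r_l$ is bounded, and therefore so is $x_{j+1}$. Thus $s$ and $r_l$ are Lipschitz in that step, and the induction hypothesis applies to it. It suffices to show that there are finitely many steps.

*1) Rests.* During a rest, $|s|\ge\delta/4$ implies $|x_{j+1}|\le1$ by (9). This bounds $|\dot s|$ by a constant $C$ independent of $l$. A completed rest therefore lasts at least $\delta/(4C)$, so there are finitely many rests.

Suppose that there are infinitely many steps. Then $t_l\to t^\dagger$. All late steps are probes that end with $\mathcal S_l=0$, and in them $s$ lies in $\mathcal R=\{\delta/8\le|s|\le\delta\}$. Put $d_l=|s(t_{l+1})-s(t_l)|$. Summing the identities $\mathcal S_l(t_{l+1})=0$ gives
$$\sum_l d_l/l<\infty.$$

*2) Selection of a useful value.* Let $L$ be a Lipschitz constant of $r$. Using the limits of $\bar x_{j-1}$ and $r$ at $t^\dagger$, define
$$G(s,v)=F_j\big(t^\dagger,\bar x_{j-1}(t^\dagger),r(t^\dagger)+s,v\big).$$
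By (3), continuity and compactness, there is a finite set $V$ of rational vectors such that each $s\in\mathcal R$ admits $v\in V$ with
$$\langle s/|s|,G(s,v)\rangle<-L-2.\tag{10}$$

Choose $K$ so that any $K$ consecutive terms of $(w_l)$ contain $V$. Split the indices into consecutive blocks of length $K$. Since $\sum d_l/l<\infty$, the block sums of $d_l$ have lower limit zero. Take a subsequence of blocks along which these sums tend to zero and the initial values of $s$ tend to some $s_\infty\in\mathcal R$.

Fix $v\in V$ satisfying (10) at $s_\infty$. In each selected block pick an index $l$ with $w_l=v$. Along these indices, $s(t_l)\to s_\infty$.

*3) Contradiction.* In the selected steps, (9) gives $|\dot s|\le C'$ wherever $|s-s(t_l)|\ge\eta_l$, with $C'$ independent of $l$. Hence, throughout the step,
$$|s(t)-s(t_l)|\le\eta_l+C'(t_{l+1}-t_l)\to0.$$
For large selected $l$, (9) and (10) now give $\dot{\mathcal S}_l\le-1+C'/l<0$ at almost every time at which $|s-s(t_l)|\ge\eta_l$. Where $|s-s(t_l)|\le\eta_l$, (7) gives $\mathcal S_l\le-\eta_l$. Thus $\mathcal S_l\le-\eta_l$ throughout the step, contradicting $\mathcal S_l(t_{l+1})=0$. ∎

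**Remark 2** *(Design idea).* A test on $|s|$ alone would let unsuitable probes carry $s$ around the sphere, so that each value is tried at the wrong place. The displacement term in (7) prevents this. Its weight $1/l$ is not summable, which forces nearly stationary blocks of probes. The weight also tends to zero, so that every strictly inward velocity is eventually accepted.

*Transfer.* The transfer $\mathcal T_j(c,\delta)$, started at $t_0$, runs $\Sigma_j(r,\delta)$ with
$$r=x_j(t_0)+\theta\,(c-x_j(t_0)),\qquad\theta=\frac{t-t_0+|\bar x_{j-1}(t)-\bar x_{j-1}(t_0)|}{\delta}.\tag{11}$$
It ends when $\theta=1$.

**Proposition 2.** *Under Assumption 1, a transfer ends within time $\delta$, with finitely many switchings and a Lipschitz input. It moves $\bar x_{j-1}$ by at most $\delta$. It keeps $x_j$ within $\delta$ of the segment $[x_j(t_0),c]$ and ends with $|x_j-c|\le\delta$. The sequence $\mathcal T_1(0,\delta),\dots,\mathcal T_N(0,\delta)$ ends with $u=0$ and $|x_i|\le N\delta$ for all $i$.*

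*Proof.* While $\theta<1$, both $\bar x_{j-1}$ and $r$ are bounded, and so is $x_j$ by (8). Hence $\bar x_{j-1}$, $\theta$ and $r$ are Lipschitz. By Proposition 1 the solution continues until $\theta=1$. The estimates follow from (8) and (11). In the sequence, $\mathcal T_i$ is followed by at most $n$ transfers, each of which moves $x_i$ by at most $\delta$. The last transfer ends with $u=r=0$. ∎

*Table.* A table consists of the following data:

- rational weights $\omega_1,\dots,\omega_n\ge1$;
- finitely many rational points $z^\alpha$ of the state space;
- for each $\alpha$, a continuous piecewise linear input $v^\alpha$ on $[0,\vartheta^\alpha]$, where $0<\vartheta^\alpha\le1$, whose graph has rational vertices and which vanishes at both ends.

There are countably many tables. Write $\|x\|_\omega=\max_i|x_i|^{1/\omega_i}$.

A *move* from $x(t_0)\ne0$ is defined as follows. Put $\rho=\|x(t_0)\|_\omega$, and select the first $z^\alpha$ nearest to $(\rho^{-\omega_i}x_i(t_0))_i$. Then apply
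$$u(t)=\rho\,v^\alpha\big((t-t_0)/\rho\big)$$
for the time $\rho\vartheta^\alpha$. The move *fails* as soon as $\max_{i\le n}|x_i|=\varepsilon/2$. It also fails if it ends with $\|x\|_\omega>\rho/2$.

### B. Logic-based switching rule

Fix a sequence of tables in which every table occurs infinitely often, and put
$$\Delta_k=\frac{\min\{1,T,\varepsilon\}}{2^k(2n+3)}.\tag{12}$$

> **Algorithm 1.**
>
> *Initialization.* Set $k:=1$.
>
> *Switching logic (trial $k$).*
> 1. Take the $k$th table and set $\delta:=\Delta_k^{\max_i\omega_i}/N$.
> 2. Perform $\mathcal T_1(0,\delta),\dots,\mathcal T_N(0,\delta)$.
> 3. Perform moves one after another. If a move fails, set $k:=k+1$ and return to 1.
> 4. If $x=0$ when a move is due, or once infinitely many moves have succeeded, set $u:=0$ from then on.

### C. Main result and stability analysis

**Theorem 1.** *Let (2) satisfy Assumptions 1 and 2. For every initial state, Algorithm 1 performs finitely many trials, and:*

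1. *the solution exists on $[0,\infty)$, all signals are bounded, and $u$ is Lipschitz;*
2. *$x(t)=0$ and $u(t)=0$ for all $t\ge T$;*
3. *$|y(t)|\le|y(0)|+\varepsilon$ for all $t\ge0$.*

The proof consists of three claims.

**Claim 1a.** *Steps 2 and 3 of trial $k$ are well defined and last at most $3\Delta_k$. During them $x$ and $u$ are bounded and Lipschitz.*

*Proof.* By Proposition 2, step 2 takes at most $N\delta\le\Delta_k$. It ends with $u=0$, $\|x\|_\omega\le\Delta_k$ and $|x_i|<\varepsilon/2$. A move lasts at most $\rho$, and each success at least halves $\rho$. So step 3 takes at most $2\Delta_k$. In step 3 the state is bounded by the failure rule. The input is continuous, and its slopes are those of the finitely many $v^\alpha$. ∎

**Claim 1b.** *Some trial does not fail.*

*Proof.* Suppose that all trials fail. By Claim 1a their starting times tend to some $t_\infty<T$. Define
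$$\omega_N=1,\qquad\omega_i=p_i\omega_{i+1}+1.$$
These numbers are rational and decrease with $i$. Consider the auxiliary plant
$$z_i'=P_i(t_\infty,z_{i+1}),\qquad i=1,\dots,n,\tag{13}$$
with input $z_N$. It satisfies Assumption 1. It is solved by successive integration, so its solutions are unique and depend continuously on the initial state and on the input in the uniform norm.

*1) A table for (13).* Let $\mathbb S=\{\|z\|_\omega=1\}$. Apply Proposition 2 to (13) with small $\delta$. Each $z\in\mathbb S$ is then steered into $\{\|z\|_\omega<1/4\}$, in time less than one, by a continuous input that vanishes at both ends. By continuous dependence, this input can be replaced by a rational piecewise linear one that works on a neighborhood of $z$.

Since $\mathbb S$ is compact, there is $\lambda>0$ such that each closed ball of radius $2\lambda$ centered on $\mathbb S$ is served by a single such input. Choose finitely many rational points $z^\alpha$, each within $\lambda$ of $\mathbb S$, such that every point of $\mathbb S$ is within $\lambda$ of one of them. Assign to $z^\alpha$ an input that serves the ball of radius $\lambda$ around it. This defines a table $\mathcal K$ whose selected input steers each point of $\mathbb S$ into $\{\|z\|_\omega<1/4\}$.

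*2) The table works for (2).* Consider a move in a trial $k$ that uses $\mathcal K$. Rescale by $z_i(\vartheta)=\rho^{-\omega_i}x_i(t_0+\rho\vartheta)$ for $i\le N$. Then $z_i'=\rho^{1-\omega_i}F_i$.

We have $\omega_i-1=p_i\omega_{i+1}$ and $|\bar x_i|\le\rho^{\omega_i}|\bar z_i|$. Also $\rho\le\Delta_k\to0$ and $t_0\to t_\infty$ as $k\to\infty$. Hence (4) gives
$$z_i'=P_i(t_\infty,z_{i+1})+o(1)\qquad(k\to\infty),$$
uniformly for bounded $z$ and over all moves of the trial.

Let $R_0$ bound the solutions of (13) that start on $\mathbb S$ and use an input of $\mathcal K$. While $|z|\le R_0+1$, integrate the last display for $i=n,n-1,\dots,1$. The maps $P_i(t_\infty,\cdot)$ are uniformly continuous on bounded sets, so $z$ differs by $o(1)$ from the corresponding solution of (13).

For large $k$, therefore, $|z|$ stays below $R_0+1$ and the move ends with $\|z\|_\omega<1/2$. Moreover $|x_i|\le(R_0+1)\Delta_k<\varepsilon/2$ throughout. Thus no move of this trial fails. Since $\mathcal K$ occurs for arbitrarily large $k$, this is a contradiction. ∎

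**Claim 1c.** *Statements 1–3 of Theorem 1 hold.*

*Proof.* In the last trial, step 4 is reached at a time $t_s\le3\sum_k\Delta_k<T$. Either $x(t_s)=0$ directly, or $x$ tends to zero along the starting times of the moves. In the second case $x(t_s)=0$ because $x$ is Lipschitz, and $u\to0$ because $\rho\to0$.

With $u=0$, (4) and $p_i\ge1$ give $|\dot x|\le C|x|$ near the origin on bounded time intervals. By Gronwall's inequality $x$ stays at zero. Together with Claim 1a, this proves statements 1 and 2.

During $\mathcal T_1$, the value of $|y|$ exceeds its starting value by at most $\delta\le\varepsilon/2$. During the rest of a trial, $|y|\le\varepsilon/2$. This proves statement 3. ∎

**Remark 3** *(Comparison with [1]).* Applied to (1), Theorem 1 gives both conclusions of the main theorem of [1]. It adds a deadline, a prescribed overshoot and a Lipschitz input. As in [1], stabilization means boundedness and finite-time convergence, and Lyapunov stability is not asserted. There are finitely many servo switchings and changes of table, but the sampling instants of the last table may accumulate at $t_s$.

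## IV. Exact tracking

Now the target $x^*$ is unknown and moves. The controller guesses its components and refines each guess using only $e$.

### A. Controller design

A *guess* is a list $(c_j,b_j)_{j=2}^N$ of vectors in $\mathbb R^q$ and $q\times q$ matrices. Given $\Delta\in(0,1)$, put
$$\tau_j=\Delta^{N+2-j}\quad(1\le j\le N),\qquad\delta=\tau_1^N.$$
Besides transfers, we use three phases. In each, $t_0$ denotes its starting time.

*Approach.* For the time $\Delta$, run $\Sigma_1(r,\delta)$ with $r=y_d+(1-(t-t_0)/\Delta)\,e(t_0)$.

*Refinement at level $j\ge2$.* For the time $\Delta$, run $\Sigma_j(r,\delta)$ with $r(t_0)=x_j(t_0)$, $\zeta(t_0)=0$ and
$$\begin{aligned}\tau_j\dot\zeta_i&=\zeta_{i+1}+\tbinom ji\big(\tau_j^{1-j}e-\zeta_1\big),\qquad i=1,\dots,j,\\ \tau_j\dot r&=b_j\zeta_{j+1},\qquad\zeta_{j+1}:=-\textstyle\sum_{i=1}^j\binom j{i-1}\zeta_i.\end{aligned}\tag{14}$$

*Lock with parameters $(B,m)$.* Take the constants of Lemma 1 and set $\zeta(t_0)=0$ and $\zeta_{N+1}=0$. Apply
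$$\dot u\in-B\operatorname{Sgn}\varphi(\zeta),\qquad\dot\zeta_i\in\zeta_{i+1}+\lambda_i\lceil e-\zeta_1\rfloor^{1-i/N}\quad(i\le N).\tag{15}$$
The closed loop is an upper semicontinuous inclusion with compact convex values, so local solutions exist. The input $u$ remains continuous.

### B. Logic-based switching rule

Let $(B_k,m_k)$ run through all pairs of a rational $q\times q$ matrix and a positive integer, each infinitely often. Let $\mathcal G_k$ be the finite set of guesses with entries in $\{l/k:l\in\mathbb Z,\ |l|\le k^2\}$.

> **Algorithm 2.**
>
> In round $k=1,2,\dots$, set $\Delta:=\Delta_k/|\mathcal G_k|$ and perform one trial for each guess in $\mathcal G_k$.
>
> *Switching logic (one trial).*
> 1. Perform the approach.
> 2. For $j=2,\dots,N$, perform $\mathcal T_j(c_j,\delta)$ and then the refinement at level $j$.
> 3. Start the lock with $(B_k,m_k)$, at time $t_0$ say. At each time $t_0+l\Delta$ with $l\ge2$, test whether $(e,\zeta)$ vanished on the preceding interval of length $\Delta$. End the trial at the first failed test.
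>
> The trial also ends if $|e|\ge\varepsilon/2$ after the approach, if $|\bar x_j|\ge k$ in the refinement at level $j$, or if $|\bar x_N|\ge k$ in the lock.

### C. Main result and stability analysis

Put $\beta_1=I$ and $\beta_{i+1}=\beta_iH_i^*$. Call the trajectory of Assumption 3 *uniform* on an interval $J$ if two conditions hold.

- The functions $\bar x_N^*$, $\dot{\bar x}_N^*$ and $(H_i^*)^{-1}$ are bounded on $J$.
- For some $\sigma>0$, on the tube $\{t\in J,\ |\bar x_{i+1}-\bar x_{i+1}^*(t)|\le\sigma\}$, the map $F_i$ has a single Lipschitz constant in $\bar x_{i+1}$ and $H_i$ is uniformly continuous.

We also use the following alternative conditions.

**(a)** The functions $\bar x_N^*(t)$ and $H_i^*(t)$ converge as $t\to\sup J$.

**(b)** Every map $F_i(t,\bar x_i,\cdot)$ is injective. For some constant matrix $B$, which need not be known, the entries $g_{ab}$ of $\beta_N(t)B$ satisfy
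$$g_{aa}-\sum_{b\ne a}|g_{ab}|\ge1\qquad(t\in J,\ 1\le a\le q).\tag{16}$$

For $q=1$, condition (16) follows from uniformity.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and apply Algorithm 2 from any initial state.*

1. *The solution exists on $[0,\infty)$, $u$ is locally Lipschitz, and bounded intervals contain finitely many switchings. Moreover,*
$$\operatorname{meas}\{t\ge0:y(t)\ne y_d(t)\}\le T.$$
*We have $|e(t)|\le|e(0)|+\varepsilon$ for all $t$, and $|e(t)|\le\varepsilon$ for $t\ge T$.*
2. *Suppose also that on some half-line the trajectory is uniform and satisfies (a) or (b). Then there are finitely many switchings, all signals are bounded, and $y=y_d$ from some finite time on.*

The time in statement 2 is not prescribed. Only the total duration of inexact tracking is.

In the three claims below, the trajectory is uniform on $J=[t_*,t_\infty)$, where $t_\infty\le\infty$, and all times belong to $J$. Constants $C$ do not depend on the round.

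The matrices $\beta_i^{\pm1}$ are bounded and uniformly continuous on $J$. Put $e_i=x_i-x_i^*$. For a fixed $t_0$, put $\xi_i(t)=\beta_i(t_0)e_i(t)$. If $|\bar e_{i+1}|\le\sigma$, then
$$\dot e_i=\Big(\int_0^1H_i(t,\bar x_i^*,x_{i+1}^*+\lambda e_{i+1})\,d\lambda\Big)e_{i+1}+O(|\bar e_i|).$$
Compare the integral with $H_i^*(t_0)$. This gives a bounded nondecreasing function $\chi$, independent of $t_0$ and with $\chi(0^+)=0$, such that for $t\ge t_0$ and $i\le n$,
$$|\dot\xi_i-\xi_{i+1}|\le\chi\big(t-t_0+|e_{i+1}|\big)\,|\xi_{i+1}|+C|\bar\xi_i|.\tag{17}$$

During a lock, define $W(t)=\|((\beta_i(t)e_i(t))_{i\le N},\zeta(t))\|$.

**Claim 2a.** *Consider trials in rounds $k\to\infty$ whose guesses satisfy $|c_j-x_j^*|+|b_j-\beta_j^{-1}|\to0$ at their starting times, for all $j$. For large $k$ they reach the lock, and they enter it with $W\le C\Delta^2$.*

*Proof.* See Appendix B. ∎

Call $(B,m)$ *admissible* if the following holds for all $t_0\in J$, almost all $t\in J$ and all $\varsigma\in[-1,1]^q$. Component $a$ of $\beta_N(t_0)(B\varsigma+\dot u^*(t))$ lies in $[-m,m]$, and it lies in $\varsigma_a[1,m]$ when $\varsigma_a=\pm1$.

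Under (16), an admissible pair with rational $B$ exists. Take a rational matrix close to a large multiple of the matrix in (16), and then take $m$ large.

**Claim 2b.** *For each admissible pair there is $\rho_0>0$ with the following property. Suppose that $W(t_0)\le\rho$ at some time $t_0$ of a lock with this pair, where $0<\rho\le\rho_0$. For as long as the lock continues, $W\le2R\rho$, and $W(t)=0$ when $t\ge t_0+4S\rho$.*

*Proof.* See Appendix C. ∎

**Claim 2c.** *If (a) or (b) holds, there cannot be infinitely many rounds with starting times tending to $t_\infty$.*

*Proof.* Suppose that there are, so that every trial ends. Under (a), increasing $t_*$ makes (16) true with $B=2\lim\beta_N^{-1}$. In both cases we may therefore fix an admissible rational pair. Consider the late rounds that use it. We first find in each of them a trial to which Claim 2a applies.

Under (a), take the guess nearest to the limit of $(x_j^*,\beta_j^{-1})_j$.

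Under (b), suppose that a trial of the round passes a test. Then $e=0$ and $\zeta=0$ on an interval. Injectivity in (2) gives $x_2=x_2^*,\dots,x_N=x_N^*$ there, one after another. So $W=0$, and by Claim 2b it stays zero. For $k>\sup_J|\bar x_N^*|$ this trial would never end. Hence no test is passed, and the round lasts at most $(2n+3)\Delta_k$, which tends to zero. By uniform continuity, we can take the guess nearest to $(x_j^*,\beta_j^{-1})_j$ at the start of the round.

In both cases the selected trial enters the lock with $W\le C\Delta^2$. By Claim 2b, for large $k$ it meets neither stopping threshold, and $W$ vanishes after a time $4SC\Delta^2<\Delta$. It therefore fails no test and cannot end. This is a contradiction. ∎

*Proof of Theorem 2.* The command of an approach is Lipschitz. So is the command of a refinement, since (14) is linear and $e$ is bounded. By Propositions 1 and 2 and the stopping thresholds, every phase continues until its stopping rule applies. On bounded intervals it has finitely many switchings and a Lipschitz input.

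Suppose that rounds accumulate at $t_\infty<\infty$. By Assumption 3 and compactness, the trajectory is uniform on $[0,t_\infty)$ and satisfies (a). This contradicts Claim 2c. So the solution exists on $[0,\infty)$ and switchings do not accumulate.

Steps 1 and 2 of a trial take at most $(2n+1)\Delta$. During a lock, $e$ can be nonzero only in the first and the last interval of length $\Delta$. By (12), the total time with $e\ne0$ is at most $\sum_k(2n+3)\Delta_k\le T$.

An approach raises $|e|$ by at most $\delta<\varepsilon/2$ and ends with $|e|\le\delta$. In all other phases $|e|\le\varepsilon/2$. The first approach ends before $T$. This proves statement 1.

Under the hypotheses of statement 2, Claim 2c with $t_\infty=\infty$ shows that some lock never ends. In it $|\bar x_N|<k$, and $(e,\zeta)=0$ after the first interval. This proves statement 2. ∎

## V. Examples

**Example 1** *(Reversing gains).* Consider
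$$\dot x_1=x_1+x_2^3\cos(x_1+x_2),\qquad\dot x_2=x_2^3+u\cos(x_2+u).$$
Both gains $\partial F_i/\partial x_{i+1}$ change sign infinitely often, at places that depend on the state. The linearization has an uncontrollable unstable mode. Theorem 1 applies with $P_1=v^3$ and $P_2=v$.

**Example 2** *(No continuous stabilizer).* Let $n=1$ and $\dot x=(u_1^3,\,u_1^2u_2,\,u_2^3)\in\mathbb R^3$. For $\pi\ne0$, the function $\langle\pi,F_1\rangle$ is a nonzero cubic form, so (3) holds and Theorem 1 applies. The range of $F_1$ has empty interior. The plant therefore violates Brockett's necessary condition for stabilization by static feedback [18].

**Example 3** *(Matrix gains and disturbances).* Let $F_i=h_i(t,\bar x_i)x_{i+1}+f_i(\bar x_i)$, where $h_i$ is a continuous matrix of full row rank and $f_i$ is locally Lipschitz with $f_i(0)=0$. Theorem 1 applies, however the matrices rotate.

Next, add disturbances $d_i\in W^{n+1-i,\infty}$ to the equations of (1). Suppose that $h_i,f_i\in C^{n+1-i}$ and $y_d\in W^{n+1,\infty}$. The recursion $x_{i+1}^*=(\dot x_i^*-f_i-d_i)/h_i$ gives $x_i^*\in W^{n+2-i,\infty}$. This trajectory is uniform and satisfies (b), so both parts of Theorem 2 apply.

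## VI. Conclusions

A fixed control direction is not needed for model-free finite-time control of triangular systems. The half-space condition, together with a homogeneous leading part at the origin, gives stabilization before any deadline. For equal block sizes and nonsingular trajectories, it gives exact tracking outside a set of prescribed measure.

The controllers search exhaustively and use exact measurements and exact zero tests. We obtain no bound on the number of trials or on the input amplitude, and no robustness to measurement noise. These questions remain open.

## Appendix A: Proof of Lemma 2

For $\mu\le1$ the right-hand side has linear growth. This gives $R$ and a common Lipschitz constant on $[0,S]$. Suppose that no $\mu$ works. Then there are solutions with $\mu\to0$, $\|X(0)\|\le1$ and $\|X(S)\|>1/2$. A subsequence converges uniformly. The right-hand side of (5) is upper semicontinuous with compact convex values, so the limit solves (5). It has $\|X(S)\|\ge1/2$, contrary to Lemma 1. ∎

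## Appendix B: Proof of Claim 2a

We show by induction that, for large $k$, level $j$ is completed with
$$|e_i|\le C\tau_j^{\,j+1-i},\qquad i\le j.\tag{18}$$
For $j=1$, the approach ends with $|e_1|\le\delta\le\tau_1$.

Let $j\ge2$. The transfer changes $\bar e_{j-1}$ by at most $C\delta$. Since $\delta\le\tau_{j-1}^{j-i}$, it preserves (18) for $j-1$ and does not end the trial. It finishes with $e_j=o(1)$.

Let $t_0$ be the start of the refinement and write $\tau=\tau_j$. Define
$$z_i=\xi_i/\tau^{j-i}\quad(i<j),\qquad z_j=\beta_j(t_0)(r-x_j^*),\qquad Z=(z,\zeta_1,\dots,\zeta_j).$$
Since $\tau_{j-1}/\tau_j=\Delta$, we have $Z(t_0)=o(1)$. By (8), $|\xi_j-z_j|\le C\tau$, and so $|\bar e_j|\le C(|Z|+\tau)$.

Let a prime denote the derivative with respect to $\vartheta=(t-t_0)/\tau$. Equation (14) gives
$$z_j'=\beta_j(t_0)b_j\zeta_{j+1}+O(\tau).$$
Let $\mathcal A$ be the matrix of the chain $z_i'=z_{i+1}$ $(i<j)$, $z_j'=\zeta_{j+1}$, coupled to the filter in (14), whose input is $z_1$. By the separation principle, all eigenvalues of $\mathcal A$ equal $-1$. Hence $|\exp(\mathcal A\vartheta)|\le c\exp(-\vartheta/2)$ for some $c\ge1$.

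For small $\rho_1$ and large $k$, as long as $|Z|\le\rho_1$, estimate (17) gives
$$|Z'-\mathcal AZ|\le C\big[\chi(\Delta+C\rho_1+C\tau)+\tau+|\beta_j(t_0)b_j-I|\big]|Z|+C\tau.$$
Fix $\rho_1$ so small that the coefficient of $|Z|$ is at most $1/(4c)$ for large $k$. Variation of constants and Gronwall's inequality yield
$$|Z|\le c\exp(-\vartheta/4)\,|Z(t_0)|+C\tau.$$

The right side is $o(1)$, so $|Z|$ never reaches $\rho_1$. Thus $\bar e_j=o(1)$, and neither stopping threshold is met. At the end of the refinement, $\vartheta=\Delta/\tau\ge1/\Delta$, so $\exp(-\vartheta/4)\le\tau$ for large $k$. Therefore $|Z|\le C\tau$, which gives (18).

For $j=N$, (18) and the reset $\zeta=0$ give $W\le C\tau_N=C\Delta^2$. ∎

## Appendix C: Proof of Claim 2b

Use $\xi_i=\beta_i(t_0)e_i$. Divide $\xi_i$ and $\zeta_i$ by $\rho^{N+1-i}$, and use the time $\vartheta=(t-t_0)/\rho$. Call the result $X$. Then $\|X(0)\|\le1$.

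The equations for $\zeta$ and the set $\operatorname{Sgn}\varphi(\zeta)$ are unchanged by this scaling. By admissibility, each of the $q$ components satisfies the inclusion for $\xi_N$ in (5). While $\vartheta\le S$ and $\|X\|\le R$, estimate (17) bounds the defect in the remaining equations by $C\chi(C\rho)+C\rho$. For small $\rho_0$ this is at most $\mu$.

Apply Lemma 2 to each component. It shows that $\|X\|$ never reaches $R$ on $[0,S]$ and that $\|X(S)\|\le1/2$.

Decrease $\rho_0$ so that $\beta_i(t)\beta_i(t_0)^{-1}$ has induced maximum norm at most $3/2$ whenever $|t-t_0|\le S\rho_0$. Then $W\le2R\rho$ on $[t_0,t_0+S\rho]$, and $W(t_0+S\rho)\le3\rho/4$.

Repeat the argument with the scales $(3/4)^l\rho$. The durations add up to $4S\rho$, so continuity gives $W(t_0+4S\rho)=0$.

Finally, suppose that $W(t')=0$. What we have just proved applies at $t'$ with every $\rho\in(0,\rho_0]$. Hence $W=0$ on $[t',t'+4S\rho_0]$ and, by repetition, for the rest of the lock. ∎
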